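# Discovery of Nonstationary Causal Models from Small Domains: A Sharp Moment Condition and the Minimax Number of Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** When causal mechanisms change across domains, possibly in a dependent way, the causal skeleton can be recovered by conditioning on the domain index. This theorem of Zhang et al. (2015) presupposes the distribution within each domain. We determine when its conclusion survives if each domain supplies only $m$ observations and the mechanisms are nonparametric. First, if the domain densities have a finite third moment, the law of four observations from a common domain determines the skeleton. Second, the exponent three is sharp: under any weaker moment condition, no finite $m$ suffices. Third, for Hölder densities we find the minimax number of domains, up to constants, simultaneously for all $m\ge4$. The estimator also applies to a single time series whose distribution drifts at a constant speed.

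## 1 Introduction

Observational data often come from many sources, such as patients, households or short periods of time. The sources may share a causal graph while differing in their mechanisms. If several mechanisms vary together, the pooled data show dependences that the graph does not contain.

Zhang, Huang, Zhang, Schölkopf and Glymour [1] address this by conditioning on a domain or time index $C$. Their Theorem 1 says that two variables are non-adjacent exactly when some subset of the other variables and $C$ renders them independent. Applying it calls for large domains, or for nearby indices with similar distributions. With many small, unrelated domains, no domain's distribution can be estimated, however many domains are collected. This raises three questions:

- Can the skeleton be identified without knowing the distribution in any domain?
- Exactly how much heterogeneity can be tolerated?
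- How many domains of a given size are needed?

Section 2 sets up the problem and discusses earlier work. Section 3 recovers the conclusion of [1] from the law of four observations. Section 4 shows that the third-moment condition used there cannot be weakened, even with larger domains. Section 5 proves that the number of domains needed is of order
$$\Big(\frac1{\varepsilon^2}+\frac1{m^2\varepsilon^4}+\frac1{m^4\varepsilon^{4+d/\beta}}\Big)\log\frac n\delta .$$
Here $n$ is the number of variables, $\varepsilon$ the edge strength, $d$ the size of the separating sets, $\beta$ the smoothness and $\delta$ the error probability.

## 2 Problem Definition and Related Work

### 2.1 Causal Discovery with Known Domain Distributions

Let $V=(V_1,\dots,V_n)$ be real variables whose causal structure is a DAG $G$. Write $P_c$ for the law of $V$ given $C=c$. The model of [1] is
$$V_i=f_i\big(PA^i,\mathbf g^i(C),\theta_i(C),\epsilon_i\big).\tag{1}$$
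The noises are independent of each other and of $C$. The parameters $\theta_i(C)$ are mutually independent, and the confounders $\mathbf g^i(C)$ may be shared between equations. The distribution is Markov and faithful to the graph $G^{aug}$ that adds the nonconstant parameters and confounders to $G$.

Later work orients more edges [2], allows further latent confounding [3, 4], or identifies the graph from few domains when the structural functions are invariant [5]. These identification results take the domain distributions as given. For time series, conditional independence has been tested by time-varying regression [6] and within blocks of observations [7].

### 2.2 With Small Domains

We draw $N$ domains independently, and from each we observe $m$ conditionally independent copies $V^1,\dots,V^m$. We know only which observations belong together. As $N\to\infty$, the data reveal exactly
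$$M_m=\mathbb E\big[P_C^{\otimes m}\big].$$

The following example shows what can be lost. For $x,y\in\{-1,1\}$ and $|\lambda|\le3$, let
$$r_\lambda(x,y)=\frac14\Big(1+\frac{\lambda(x+y)}8+\frac{xy}{64}\Big).\tag{2}$$
This is a positive probability table, and it is a product exactly when $\lambda=\pm1$. In one population let $\lambda$ be a fair sign. In another let $\lambda=-2,0,2$ with probabilities $\frac18,\frac34,\frac18$. The first three moments of $\lambda$ agree, so the populations have the same $M_3$. The variables are independent in every domain of the first and dependent in every domain of the second.

This moment matching is due to Canonne, Diakonikolas, Kane and Stewart [8], the closest earlier work. They also estimate the squared determinant of a table from four samples. For discrete variables, the threshold of four follows directly from their arguments, and we do not claim it. With continuous conditioning variables, observations from one domain almost never share a stratum, and Section 4 shows that the discrete conclusion can then fail for every $m$.

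Other approaches restrict the changes. Guo et al. [9] identify the whole DAG from two observations per domain, but require independent mechanisms, which excludes the confounders in (1). Vandermeulen and Scott [10] show that a mixture of $k$ arbitrary laws is determined by groups of size $2k$, and in general by no smaller groups. Four suffice if the finitely many laws are linearly independent. Mazaheri et al. [11] use ungrouped discrete data with few latent classes and a large sparse graph. Thompson et al. [12] use a mixed-effects model. We allow a continuum of domains with dependent, nonparametric changes.

We borrow several further devices. Comparing observations with nearly equal covariates is familiar from panel data [13] and binned independence tests [14]. The product form of the bias and the shared random signs in Section 5 follow Robins et al. [15]. Our dependence measure adapts that of Blum, Kiefer and Rosenblatt [16].

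## 3 Constraint-Based Procedure for Small Domains

### 3.1 Assumptions

**(A1)** Almost every $P_c$ is Markov to $G$.

**(A2)** If $V_i$ and $V_j$ are adjacent, they are dependent given $(V_S,C)$ for every $S\subseteq\{1,\dots,n\}\setminus\{i,j\}$.

**(A3)** For each $S$ with $|S|\le n-2$, the law of $V_S$ under $P_c$ has a jointly measurable density $p_c$ with respect to a $\sigma$-finite measure $\nu$ not depending on $c$, and
$$\mathbb E\,[p_C(z)^3]<\infty\quad\text{for $\nu$-almost every }z.$$

The assumptions of [1] imply (A1) by (1), and (A2) by their Theorem 1. We need no smoothness in $C$ and no independence between changes.

Assumption (A3) is the only addition. It holds if $V$ is discrete or $C$ takes finitely many values. It also holds if the module densities $p_c(v_i\mid pa^i)$ have a common bound $b$, because then $p_c(v_S)\le b^{|S|}$. This covers additive noise models with arbitrary domain-specific functions and uniformly bounded noise densities.

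Whether (A3) holds is itself determined by the observed law. Fix $Z=V_S$ and let $\mu$ be its pooled law. Take nested finite partitions $\Pi_k$ of $\mathbb R^S$ that generate the Borel sets. Sums over cells will omit $\mu$-null cells. Call a Borel set $B$ *tame* if
$$\sup_k\sum_{I\in\Pi_k}\frac{\Pr(Z^1,Z^2,Z^3\in B\cap I)}{\mu(I)^2}<\infty.\tag{3}$$
This depends only on $M_3$, and Borel subsets of tame sets are tame.

**Lemma 1.** *A set $B$ is tame if and only if, for almost every $c$, the measure $P_c(Z\in B\cap\cdot)$ has a $\mu$-density $u_c$, with $\mathbb E\int u_C^3\,d\mu<\infty$. Condition (A3) holds for $S$ if and only if countably many tame sets cover $\mathbb R^S$.*

*Proof.* Put $u_{c,k}=\sum_{I\in\Pi_k}1_I\,P_c(Z\in B\cap I)/\mu(I)$. The sum in (3) equals $\mathbb E\int u_{C,k}^3\,d\mu$. Almost every $P_c$ gives no mass to the countably many null cells. For such $c$, the sequence $u_{c,k}$ is a $\mu$-martingale, so $\int u_{c,k}^3\,d\mu$ is nondecreasing in $k$.

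If $B$ is tame, monotone convergence shows that this martingale is bounded in $L^3$ for almost every $c$. Its $L^3$ limit $u_c=\limsup_k u_{c,k}$ is the required density and is jointly measurable. The converse follows from Jensen's inequality.

Under (A3), put $\bar p=\mathbb E p_C$. For almost every $c$, the ratio $p_c/\bar p$ is a $\mu$-density. The sets $\{z:\bar p(z)>0,\ \mathbb E(p_C(z)/\bar p(z))^3\le l\}$, $l\in\mathbb N$, are tame, as is the $\mu$-null set they leave uncovered. Conversely, make a countable tame cover disjoint and add the corresponding densities. This gives (A3) with $\nu=\mu$. ∎

### 3.2 Recovering the Skeleton and Locating Changes

Let $X=V_i$, $Y=V_j$ and $Z=V_S$. For real $s,t$ and a tame set $B$, define
$$\kappa_k(z,z')=\sum_{I\in\Pi_k}\frac{1_I(z)1_I(z')}{\mu(I)},$$
$$H_k(v,v')=1_{x\le s}\,(1_{y\le t}-1_{y'\le t})\,1_B(z)1_B(z')\,\kappa_k(z,z'),$$
$$Q_k(s,t,B)=\mathbb E\big[H_k(V^1,V^2)\,H_k(V^3,V^4)\big].$$
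The statistic uses two pairs of observations, each close in $Z$. The two pairs need not be close to each other, and this is why a third moment will suffice.

**Algorithm 1 (population version).**

1. Start from the complete undirected graph on $V$.
2. For each conditioning set $S$, find the tame sets from (3).
3. Delete $V_i-V_j$ if, for some $S$ not containing $i$ or $j$,
$$\lim_{k\to\infty}Q_k(s,t,B)=0\quad\text{for all $s,t$ and all tame }B.\tag{4}$$

**Theorem 1.** *Under (A3), condition (4) is equivalent to $V_i\perp\!\!\!\perp V_j\mid V_S,C$. Hence, under (A1)–(A3), $V_i$ and $V_j$ are non-adjacent if and only if (4) holds for some $S$. Every model that satisfies (A1)–(A2) and has the same $M_4$ has the same skeleton.*

*Proof.* We begin by computing the limit. Fix a tame $B$, with densities $u_c$ from Lemma 1. Put $\phi=1_{X\le s}$ and $\psi=1_{Y\le t}$. For $f\in\{\phi,\psi,\phi\psi\}$ let
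$$u_c^f(z)=u_c(z)\,\mathbb E_c[f\mid Z=z],$$
so that $0\le u_c^f\le u_c$. Let $\mathsf A_k$ denote averaging over the cells of $\Pi_k$ in $L^2(\mu)$. Then
$$T_k(c):=\mathbb E_c H_k(V^1,V^2)=\langle\mathsf A_ku_c^{\phi\psi},\mathsf A_ku_c\rangle-\langle\mathsf A_ku_c^{\phi},\mathsf A_ku_c^{\psi}\rangle .$$
The two pairs are independent given $C$, so $Q_k=\mathbb E\,T_k(C)^2$.

For almost every $c$ we have $u_c\in L^2(\mu)$. Martingale convergence therefore gives $T_k(c)\to\int u_c^2\operatorname{Cov}_c(\phi,\psi\mid z)\,d\mu$. Both inner products lie in $[0,\|u_c\|_2^2]$, so by Cauchy–Schwarz,
$$T_k(c)^2\le\Big(\int u_c^2\,d\mu\Big)^2\le\int u_c\,d\mu\int u_c^3\,d\mu\le\int u_c^3\,d\mu .$$
The last term is integrable in $c$. By dominated convergence,
$$\lim_kQ_k(s,t,B)=\mathbb E\Big[\Big(\int u_C(z)^2\operatorname{Cov}_C(\phi,\psi\mid z)\,\mu(dz)\Big)^2\Big].\tag{5}$$

Suppose first that $X\perp\!\!\!\perp Y\mid Z,C$. Then the covariances in (5) vanish, and (4) holds.

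Conversely, suppose (4) holds. Apply (5) to $B\cap I$, for every cell $I$ of every partition and all rational $s,t$. Outside a single null set of domains, the integrable function $u_c^2\operatorname{Cov}_c(\phi,\psi\mid\cdot)$ has integral zero on every cell. It therefore vanishes $\mu$-almost everywhere, so the covariance is zero for $P_c$-almost every $z\in B$. Countably many tame sets cover the space, and rational half-lines determine a distribution. Thus $X\perp\!\!\!\perp Y\mid Z,C$.

Non-adjacent vertices of a DAG are d-separated by some $S$, so (A1) and (A2) give the adjacency criterion. Finally, a model with the same $M_4$ has the same tame sets and the same $Q_k$. It satisfies (A3) by Lemma 1, so the criterion applies to it too. ∎

The procedure in [1] also locates changing modules by asking whether $V_i\perp\!\!\!\perp C\mid V_S$. Put
$$W=\big(1_{V_i\le s}-\Pr(V_i\le s\mid V_S)\big)1_B(V_S).$$
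That independence holds exactly when $\mathbb E[W\mid C]=0$ for all $s$ and all Borel $B$. Equivalently, $\mathbb E[W(V^1)W(V^2)]=0$ for all such $s,B$. Independences that do not involve $C$ are determined by $M_1$. Hence $M_4$ answers every query made by Algorithm 1 of [1].

## 4 Sharpness of the Moment Condition

Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing. Let $\mathcal C_\Phi$ consist of the models that satisfy all the assumptions of [1], together with (A3) with $p_C(z)^3$ replaced by $\Phi(p_C(z))$.

**Theorem 2.** *Let $n\ge3$ and $m<\infty$. The law $M_m$ determines the skeleton throughout $\mathcal C_\Phi$ if and only if*
$$m\ge4\qquad\text{and}\qquad\liminf_{x\to\infty}\Phi(x)/x^3>0.$$

In particular, a moment of any order below three is insufficient for every finite domain size.

### 4.1 Exchanging a Dependent Domain for Independent Ones

A *step law* on $\{-1,1\}^2\times[0,1)$ has the form $r_{\lambda(z)}(x,y)\,w(z)\,dz$, with $r_\lambda$ as in (2). Here $w$ is a probability density, and $w,\lambda$ are step functions with finitely many pieces.

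Let $\mathcal S_3$, $\mathcal S_1$ and $\mathcal S_\pm$ be the step laws with $|\lambda|\le3$, $|\lambda|\le1$ and $|\lambda|=1$, respectively. The class $\mathcal S_1$ is convex because $r_\lambda$ is affine in $\lambda$. Every law in $\mathcal S_\pm$ satisfies $X\perp\!\!\!\perp Y\mid Z$. Define
$$\operatorname{cost}(R)=1+\int_0^1\Phi(w(z))\,dz .$$
Products of measures below are symmetrized tensor products, so $R^m=R^{\otimes m}$.

**Lemma 2.** *Suppose $\liminf_{x\to\infty}\Phi(x)/x^3=0$. Every $R\in\mathcal S_1$ admits an identity*
$$R^m=\tfrac43\,\mathbb E[P^m]-\tfrac13\,\mathbb E[\widetilde P^{\,m}]+\sum_kb_kR_k^m,\qquad\sum_k|b_k|\operatorname{cost}(R_k)\le\tfrac12 .\tag{6}$$
*The sum is finite and $R_k\in\mathcal S_1$. The random laws $P\in\mathcal S_\pm$ and $\widetilde P\in\mathcal S_3$ take finitely many values and have the same $Z$-density as $R$.*

*Proof.* Cut each interval of constancy of $(w,\lambda)$ into $\ell$ equal parts. Let $D_a$ be the union of the $a$-th parts. It has length $1/\ell$ and $R$-probability $1/\ell$.

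On each small interval, independently replace $\lambda$ by a random sign with mean $\lambda$. Call the resulting law $P$, and put $\Xi=P-R$ and $\widetilde P=R+2\Xi\in\mathcal S_3$. Let $P_{(a)}$ and $R_{(a)}$ be the laws conditioned on $Z\in D_a$. Then
$$\Xi=\frac1\ell\sum_{a=1}^\ell\big(P_{(a)}-R_{(a)}\big),$$
with independent, centered summands. The weights in (6) are those of Richardson extrapolation, and they cancel the quadratic term:
$$\tfrac43\,\mathbb E(R+\Xi)^m-\tfrac13\,\mathbb E(R+2\Xi)^m=R^m+\sum_{j=3}^m\binom mj\frac{4-2^j}3\,R^{m-j}\,\mathbb E\,\Xi^j .$$

Expand $\mathbb E\,\Xi^j$ over tuples $(a_1,\dots,a_j)$. A term vanishes if some index occurs exactly once. At most $j^j\ell^{\lfloor j/2\rfloor}$ tuples remain, each with weight $\ell^{-j}$. For $j\ge3$ their total weight is at most $j^j\ell^{-2}$.

The remainder is therefore a linear combination of products $\nu_1\cdots\nu_m$ of laws of the form $R$, $R_{(a)}$ or $P_{(a)}$. Apply the polarization identity
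$$\nu_1\cdots\nu_m=\frac1{m!}\sum_{\emptyset\ne A\subseteq\{1,\dots,m\}}(-1)^{m-|A|}\,|A|^m\Big(\frac1{|A|}\sum_{r\in A}\nu_r\Big)^m .$$
This gives the identity in (6), with $R_k\in\mathcal S_1$ and $\sum_k|b_k|\le K_m\ell^{-2}$, where $K_m$ depends only on $m$.

Let $w_*=\max w$. The $Z$-density of each $R_k$ is at most $\ell w_*$. Outside a set of length at most $m/\ell$, it is at most $w_*$. Hence
$$\sum_k|b_k|\operatorname{cost}(R_k)\le K_m\Big(\frac{1+\Phi(w_*)}{\ell^2}+\frac{m\,\Phi(\ell w_*)}{\ell^3}\Big).$$
Take $x\to\infty$ along a sequence with $\Phi(x)/x^3\to0$, and set $\ell=\lfloor x/w_*\rfloor$. Since $\Phi$ is nondecreasing, the right side tends to zero. ∎

### 4.2 Proof of Theorem 2

If both conditions hold, the $\Phi$-moment condition implies (A3), and Theorem 1 applies.

For necessity we construct pairs of models with the single confounder $g(C)=C$ and constant $\theta_i$. Conditional quantile functions put them in the form (1). Adding isolated, independent fair coins extends them to $n$ variables and preserves all the assumptions.

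**The case $m\le3$.** Use the two populations following (2), without and with the edge $X\to Y$. Their densities are bounded by one. In both, the pooled covariance of $X$ and $Y$ is $1/64$. Both $\mathbb E[X\mid\lambda]=\lambda/8$ and
$$\mathbb E[X\mid Y=1,\lambda]=\frac{\lambda/8+1/64}{1+\lambda/8}$$
are injective in $\lambda$, and the same holds with $X$ and $Y$ exchanged. The only independence is therefore $X\perp\!\!\!\perp Y\mid g$ in the first population. Both models are faithful to their augmented graphs.

**The case $\liminf\Phi(x)/x^3=0$.** Start from the step law $R_0$ with $w=1$ and $\lambda=0$, under which $X$ and $Y$ are dependent given $Z$. Apply (6) and treat its terms as follows:

- Keep the terms $P^m$ on the right.
- Move all terms with negative coefficients to the left.
- Expand each $R_k^m$ with $b_k>0$ by (6) again in the next round.

The coefficient-weighted cost of the terms awaiting expansion at least halves in each round, since every cost is at least one. Their total mass therefore tends to zero. The weighted cost added to either side in a round is at most $4/3$ times the weighted cost expanded in that round. Passing to the limit in total variation gives
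$$R_0^m+\int P^m\,\alpha_1(dP)=\int P^m\,\alpha_0(dP).$$
Here $\alpha_0$ and $\alpha_1$ are positive, countably supported measures of finite total cost, carried by $\mathcal S_\pm$ and $\mathcal S_3$ respectively.

The two sides have equal mass. Normalizing $\alpha_0$ and $\delta_{R_0}+\alpha_1$ gives two populations with the same $M_m$ and with $\mathbb E\int\Phi(p_C(z))\,dz<\infty$. The first is Markov to $G_0:X\leftarrow Z\to Y$. The second is Markov to $G_1=G_0\cup\{X\to Y\}$ and violates $X\perp\!\!\!\perp Y\mid Z,C$.

It remains to secure faithfulness. Every DAG has a faithful distribution on binary variables [17]. Take one for $G_0^{aug}$, and relabel its values so that each of $X,Y,Z,g$ uses two values not used above. Mix it with weight $1/2$ into both populations. Equality of $M_m$ is preserved. So is the moment condition, after adding two atoms to the reference measure for $Z$; the variables $X$ and $Y$ are discrete.

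Each of the four variables now reveals the mixture component. By weak union, any conditional independence of the mixture also holds within the faithful component. It must then be a d-separation of $G_0^{aug}$, and the only one is $X\perp\!\!\!\perp Y\mid Z,g$. This holds in the first model and fails in the second. The models are thus Markov and faithful to $G_0^{aug}$ and $G_1^{aug}$ respectively, and their skeletons differ. ∎

## 5 The Number of Domains Needed

### 5.1 Estimating the Skeleton

Fix an integer $d\ge1$, a smoothness $0<\beta\le1$ and a bound $L\ge2$. Let $V\in[0,1]^n$. For $(X,Y,Z)=(V_i,V_j,V_S)$ with Lebesgue density $p_c$, and for $\omega=(s,t,u)\in[0,1]^{2+|S|}$, put
$$F_c(s,t,z)=\int_0^s\!\!\int_0^tp_c(x,y,z)\,dy\,dx,$$
$$T_c(\omega)=\int_{z\le u}\big[F_c(s,t,z)F_c(1,1,z)-F_c(s,1,z)F_c(1,t,z)\big]\,dz,\tag{7}$$
$$\Gamma_{ij\mid S}^2=\mathbb E\,\|T_C\|_{L^2(d\omega)}^2 .$$
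The inequality $z\le u$ is coordinatewise. The measure $\Gamma_{ij\mid S}$ vanishes exactly when $X\perp\!\!\!\perp Y\mid Z,C$.

Let $\mathcal M_\varepsilon$ contain the models that satisfy (A1) and the following conditions.

- Each non-adjacent pair is d-separated by at most $d$ vertices. This holds, for instance, if all in-degrees are at most $d$.
- Each marginal of $P_c$ on at most $d+2$ variables has a density $p\le L$ with $|p(v)-p(v')|\le L\|v-v'\|_\infty^\beta$.
- For adjacent $V_i,V_j$ and all $|S|\le d$, we have $\Gamma_{ij\mid S}\ge\varepsilon$.

Let $h$ be the largest reciprocal of an integer with $2(d+1)L^2h^{2\beta}\le\varepsilon/4$. Partition $[0,1]^S$ into cubes of side $h$. Let $\kappa(z,z')$ equal $h^{-|S|}$ if $z,z'$ share a cube, and zero otherwise. Define
$$H_\omega(v,v')=1_{z\le u}\,1_{x\le s}\,(1_{y\le t}-1_{y'\le t})\,\kappa(z,z').$$

**Algorithm 2 (sample version).** Start from the complete graph. For every pair $i,j$ and every $|S|\le d$:

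1. In each domain take two disjoint sets of $\lfloor m/2\rfloor$ observations. Average $H_\omega$ over ordered pairs of distinct observations within each set, obtaining $\widehat T_1(\omega)$ and $\widehat T_2(\omega)$.
2. Compute $U=\langle\widehat T_1,\widehat T_2\rangle_{L^2(d\omega)}$ for each domain.
3. Divide the domains into $\lceil8\log(n^{d+2}/\delta)\rceil$ equal groups, discarding any remainder. Delete $V_i-V_j$ if the median of the group means of $U$ is below $\varepsilon^2/4$.

Let $N^*$ be the least $N$ for which some estimator returns the skeleton with probability at least $1-\delta$ for every model in $\mathcal M_\varepsilon$. In this section, all constants, including those in $\lesssim$ and $\asymp$, depend only on $d,\beta,L$.

**Theorem 3.** *There is $\varepsilon_0>0$ such that, for all $0<\varepsilon\le\varepsilon_0$, $0<\delta\le1/4$, $n\ge d+2$ and $m\ge4$,*
$$N^*\asymp\Big(\frac1{\varepsilon^2}+\frac1{m^2\varepsilon^4}+\frac1{m^4\varepsilon^{4+d/\beta}}\Big)\log\frac n\delta .\tag{8}$$
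*Algorithm 2 attains this rate. For $m\le3$, no number of domains suffices.*

*Proof of the upper bound.* Put $\tau_c(\omega)=\mathbb E_cH_\omega(V^1,V^2)$, and let $\mathsf A$ average over cubes. Then $\tau_c$ is (7) with $\mathsf A$ applied to the second factor of each product.

Each factor takes values in $[0,L]$ and is $\beta$-Hölder in $z$ with constant $L$. The function $\chi=1_{z\le u}$ is constant on every cube, apart from cubes of total volume at most $dh$. For two such factors $f_1,f_2$, orthogonality gives
$$|\langle\chi f_1,f_2-\mathsf Af_2\rangle|=|\langle\chi f_1-\mathsf A(\chi f_1),\,f_2-\mathsf Af_2\rangle|\le(Lh^\beta+Ldh)\,Lh^\beta .$$
Thus $|\tau_c-T_c|\le2(d+1)L^2h^{2\beta}\le\varepsilon/4$. Let $q=\mathbb EU=\mathbb E\|\tau_C\|^2$. By the triangle inequality,
$$q\le\varepsilon^2/16\ \text{ if $S$ separates $i,j$},\qquad q\ge9\varepsilon^2/16\ \text{ if $i,j$ are adjacent.}\tag{9}$$

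For the variance, note that $|H_\omega|\le\kappa$, that $\mathbb E_c\kappa(Z,z')\le L$ for every $z'$, and that $\mathbb E_c\kappa(Z^1,Z^2)^2\le Lh^{-d}$. Given $C$, two summands of $\widehat T_1(\omega)$ are independent if they share no observation. Their covariance is at most $L^2$ if they share one, and at most $Lh^{-d}$ if they share two. So the conditional variance of $\widehat T_r(\omega)$ is at most
$$v\asymp m^{-1}+m^{-2}h^{-d}.$$

Put $e_r=\widehat T_r-\tau_C$. Then
$$U=\|\tau_C\|^2+\langle\tau_C,e_1\rangle+\langle\tau_C,e_2\rangle+\langle e_1,e_2\rangle .$$
These four terms are uncorrelated, and $|\tau_C|\le L$. Hence $\operatorname{Var}U\le(L^2+2v)q+v^2$.

Take groups of size at least a large constant times $\varepsilon^{-2}+v^2\varepsilon^{-4}$. By Chebyshev's inequality, a group mean is within $\max(q,\varepsilon^2)/8$ of $q$ with probability at least $3/4$. In both cases of (9), it then lies on the correct side of $\varepsilon^2/4$. By Hoeffding's inequality, the median errs with probability at most $\delta/n^{d+2}$. There are at most $n^{d+2}$ tests, and $h^{-2d}\asymp\varepsilon^{-d/\beta}$. This proves the upper bound. ∎

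### 5.2 The Matching Lower Bound

We use one family of models for each term of (8).

**Construction.** Let $Z\in[0,1]^d$ be uniform in every domain. Take $J=\lfloor(n-d)/2\rfloor$ pairs $(X_l,Y_l)$, independent of one another given $Z$ and the domain. Every coordinate of $Z$ is a parent of every $X_l$ and $Y_l$. Any leftover variable is isolated and uniform. Put $\sigma(x)=2x-1$ and $\bar\sigma(s)=\int_0^s\sigma=s^2-s$. We choose a small constant $\eta$, then a large constant $K$, then a small $\varepsilon_0$.

With probability $1/2$ a domain is an *anchor*. In an anchor, all the $X_l$ and $Y_l$ are independent given $Z$, each with density $1+\eta\,\sigma(x)\sum_k\sigma(z_k)$.

Otherwise the domain is a *probe*, and each pair independently draws its conditional density from a prior. Model 0 uses a *base* prior for all pairs. Model $l$, for $1\le l\le J$, uses a *deviant* prior for pair $l$ instead. The three families are as follows.

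**(I)** The base density is $1+\eta\,\sigma(x)\sigma(y)$ with probability $K\varepsilon^2$, and $1$ otherwise. The deviant density is $1$.

**(II)** The base density is $1$. The deviant density is $1\pm K\varepsilon\,\sigma(x)\sigma(y)$, with a fair sign.

**(III)** Let $h$ now be the smallest power of $1/2$ with $h^{2\beta}\ge K\varepsilon$. On each grid cube $I$ of side $h$, put
$$a(z)=\eta\,h^{\beta-1}\,\xi_I\operatorname{dist}_\infty(z,\partial I),$$
with independent fair signs $\xi_I$. Use the density
$$1+\lambda\,a(z)\big(\sigma(x)+\sigma(y)\big)+a(z)^2\sigma(x)\sigma(y).$$
The base prior has $\lambda=1$, for which this density factorizes. The deviant prior has $\lambda=0$ with probability $3/4$ and $\lambda=2$ otherwise.

The graph includes $X_l\to Y_l$ exactly when the prior of pair $l$ allows dependence. Within each family, the $J+1$ skeletons are distinct.

**Membership in $\mathcal M_\varepsilon$.** Non-adjacent pairs are separated by $Z$ or by the empty set. Also $|a|\le\eta h^\beta/2$ and $|a(z)-a(z')|\le\eta\|z-z'\|_\infty^\beta$. So every factor above is within $O(\eta)$ of $1$ in Hölder norm. For small $\eta$, the required density bounds follow, and all marginal densities on at most $2d$ variables are at least $1/2$.

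Consider an edge $Z_k\to X_l$; edges into $Y_l$ are treated identically. In an anchor, the density of $(Z_k,X_l,V_S)$ is
$$1+\eta\big[\sigma(z_k)\sigma(x_l)+\text{terms free of $z_k$ or of $x_l$}\big]+O(\eta^2).$$
The additional first-order terms cancel in (7). Thus $T_c=\eta\,\bar\sigma(s)\bar\sigma(t)\prod_ru_r+O(\eta^2)$, and $\Gamma\ge\varepsilon_0$ for suitable constants.

Now consider an edge $X_l\to Y_l$ and a probe in which that pair has density $1+b(z)\sigma(x)\sigma(y)$. Here $b$ is constant or equals $a^2$. Substitution in (7) gives
$$T_c(s,t,u)=\bar\sigma(s)\bar\sigma(t)\,\mathbb E_c\big[b(Z)\,p_c(V_S)\,1_{V_S\le u}\big].$$
The function $b$ has constant sign and is periodic with period $1/2$ in each coordinate. For $u\in[1/2,1]^S$, the expectation therefore has absolute value at least $2^{-2d-2}\int|b|$. It follows that $\Gamma^2$ is at least a constant depending only on $d$ times $K\eta^2\varepsilon^2$, $K^2\varepsilon^2$ and $\eta^4h^{4\beta}$ in the three families, respectively. For large $K$, we get $\Gamma\ge\varepsilon$.

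**Reduction to one pair.** Suppose an estimator has error at most $\delta$. For some $l\ge1$, it outputs skeleton $l$ with probability at most $\delta/J$ under model 0. Under model $l$ it does so with probability at least $1-\delta$. Let $D$ be the one-domain Kullback–Leibler divergence of model $l$ from model 0. By data processing,
$$ND\ge(1-\delta)\log(J/\delta)-\log2\gtrsim\log(n/\delta).\tag{10}$$
The anchors are common to both models. In a probe, given $Z^1,\dots,Z^m$, the pairs are independent and only pair $l$ differs. By convexity and the chain rule, $D$ is at most the expected conditional divergence for that pair.

**Family (I).** The base law is at least $1-K\varepsilon^2$ times the deviant law. Hence $D\le-\log(1-K\varepsilon^2)\lesssim\varepsilon^2$, and (10) gives the first term of (8).

**Family (II).** We may assume $m\varepsilon^2\le1$, since otherwise the first term dominates the second. Using $\int\sigma^2=1/3$,
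$$D\le\chi^2=\tfrac12\sum_\pm\big(1\pm K^2\varepsilon^2/9\big)^m-1\lesssim m^2\varepsilon^4 .$$
This gives the second term.

**Family (III).** Here $h^{2\beta}\asymp\varepsilon$. We may assume $mh^d\le1$ and $m^2h^{d+4\beta}\le1$. Otherwise the third term is bounded by a constant times the second or the first, respectively.

Condition on $Z^1,\dots,Z^m$, and let $k_I$ count the points in cube $I$. Given $\lambda$, the observations in different cubes are independent. Averaging over $\xi_I$ makes their density $q_{I,\lambda}$ in cube $I$ an even polynomial in $\lambda$ of degree at most $k_I$. The coefficient of $\lambda^j$ has absolute value at most $\binom{k_I}j2^{k_I-j}h^{\beta j}$, and $q_{I,1}\ge2^{-k_I}$.

Put $\Delta_{I,\lambda}=q_{I,\lambda}/q_{I,1}-1$. The deviant prior has $\mathbb E\lambda^2=1$, so
$$|\Delta_{I,\lambda}|\le8^{k_I}h^{2\beta}\,1_{k_I\ge2},\qquad|\mathbb E_\lambda\Delta_{I,\lambda}|\le8^{k_I}h^{4\beta}\,1_{k_I\ge4}.\tag{11}$$
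Let $\lambda'$ be an independent copy of $\lambda$, and let $\mathbb E_0$ denote expectation under the base law. Since $\mathbb E_0\Delta_{I,\lambda}=0$, the conditional $\chi^2$-divergence is
$$\mathbb E_{\lambda,\lambda'}\prod_I\big(1+\mathbb E_0[\Delta_{I,\lambda}\Delta_{I,\lambda'}]\big)-1 .$$

Expand the product. Bound the terms involving one cube by the second inequality in (11), and all other terms by the first. The probability that specified cubes hold exactly $k_1,\dots,k_r$ points is at most $\prod_i(mh^d)^{k_i}/k_i!$. Moreover,
$$\sum_{k\ge j}64^k(mh^d)^k/k!\le e^{64}(mh^d)^j .$$
There are $h^{-d}$ cubes. Averaging over the $Z$'s therefore yields
$$D\le e^{64}m^4h^{3d+8\beta}+\sum_{r\ge2}\frac{(e^{64}m^2h^{d+4\beta})^r}{r!}\lesssim m^4h^{2d+8\beta}\asymp m^4\varepsilon^{4+d/\beta}.$$
With (10), this gives the third term.

Finally, every nonzero term of the expansion requires at least four observations. For $m\le3$ we thus have $D=0$, and (10) cannot hold. This completes the proof of Theorem 3. ∎

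The bound from family (I) holds even if each sampled domain's distribution is revealed exactly. So domains of size $m\ge\max(\varepsilon^{-1},\varepsilon^{-1/2-d/(4\beta)})$ already achieve the minimax rate for fully known domains.

### 5.3 A Single Nonstationary Series

**Corollary 4.** *Let $V^1,\dots,V^{4N}$ be independent, with laws $P_1,\dots,P_{4N}$. Suppose the model with $C$ uniform on these times belongs to $\mathcal M_\varepsilon$, with $\varepsilon\le1$. Suppose also that every marginal on at most $d+2$ variables satisfies*
$$\frac1{4N}\sum_{c<4N}\|p_{c+1}-p_c\|_1\le\frac{\varepsilon^2}{256L^2}.$$
*Run Algorithm 2 on consecutive blocks of four, using the overall mean of $U$ in Step 3. It returns the skeleton with probability at least $1-\delta$ once $N$ exceeds a constant times $\varepsilon^{-4-d/\beta}\log(n/\delta)$.*

*Proof.* In a block, $\mathbb EU=\langle\mathbb E\widehat T_1,\mathbb E\widehat T_2\rangle$. Each factor is bounded by $L$, and changes by at most $L\|p-p'\|_1$ when one of its densities $p$ is replaced by $p'$. Replacing all four densities by any one of them changes $\mathbb EU$ by at most $4L^2$ times the sum of the increments in the block. Averaging over times shows that the overall mean has expectation within $\varepsilon^2/16$ of $q$ in (9).

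With $h$ as in Algorithm 2, we have $|U|\le h^{-2d}$ and $\mathbb EU^2\le L^2h^{-2d}$. By Bernstein's inequality, a further deviation of $\varepsilon^2/16$ has probability at most $2\exp(-c_0N\varepsilon^4h^{2d})$ for a constant $c_0>0$. Now apply (9) and a union bound. ∎

The permitted drift per step does not shrink with $N$. The total variation of the sequence may grow linearly, and abrupt changes may occur at a positive fraction of unknown times.

## 6 Conclusion

The skeleton theorem of [1] does not require the distribution in any domain. With dependent, nonparametric changes, the law of four observations suffices under a third-moment condition, and no weaker moment condition works for any finite domain size. For Hölder densities, (8) gives the trade-off between the number and the size of domains up to constants.

Several questions remain. Our rate concerns the measure $\Gamma$ and $\beta\le1$; stronger norms or smoother densities may lead to different rates. Algorithm 2 takes $\varepsilon,\beta,L,d$ as inputs, and we have not studied adaptation to them. We have also assumed independent observations within a domain, which leaves time-lagged causal relations open.
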